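# The Optimal Complexity of Proximal Bundle Methods with the Classical Descent Test under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao and Zheng recently proved that the classical proximal bundle method (PBM) with a fixed proximal parameter solves composite convex problems in $\mathcal O(\epsilon^{-\frac{3-\nu}{1+\nu}})$ oracle calls, where $\nu$ is the Hölder smoothness exponent. We lower this exponent for every $\nu\in(0,1)$ by changing only the construction of the models. The descent test, the proximal parameter and the center update are unchanged. A three-cut subroutine that takes its cuts at damped points gives $\mathcal O(\epsilon^{-\frac{3+\nu}{1+3\nu}})$. Building each model to serve several descent steps gives $\mathcal O(\epsilon^{-\max\{1,\frac{3}{1+3\nu}\}})$, and we prove that no deterministic choice of models does better. Neither construction uses the smoothness parameters or the target accuracy. We also show that the exponent of Liao and Zheng is exact for the full cutting-plane model, and that no proximal parameter accelerates that model. With damped cuts, a proximal parameter proportional to $\epsilon$ gives the optimal rate $\mathcal O(\epsilon^{-\frac{2}{1+3\nu}})$ for $\nu<1$.

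## 1 Introduction

We study the problem
$$
F^\star=\min_{x\in\mathbb R^n}F(x),\qquad F=f+h,
$$
with $f:\mathbb R^n\to\mathbb R$ convex, $h$ proper, closed and convex, and a nonempty solution set $X^\star$. An oracle returns the value and one subgradient of $f$ at any query point. For some $\nu\in[0,1]$ and $L>0$, all subgradients satisfy
$$
\|f'(x)-f'(y)\|\le L\|x-y\|^\nu\qquad\forall x,y\in\mathbb R^n. \tag{1}
$$

The classical PBM [2, 3] maintains a center $y$ and a convex model $\hat F\le F$. Given $\rho>0$ and $\beta\in(0,1)$, it computes the candidate
$$
z=\arg\min_x\ \hat F(x)+\tfrac\rho2\|x-y\|^2, \tag{2}
$$
and moves the center to $z$ if the descent test
$$
F(y)-F(z)\ge\beta\big(F(y)-\hat F(z)\big) \tag{3}
$$
holds. Otherwise it refines the model. The method converges for every fixed $\rho$ and $\beta$, so it is natural to ask for its complexity when these are not tuned.

Kiwiel [4] proved the bound $\mathcal O(\epsilon^{-3})$ for Lipschitz objectives, and Díaz and Grimmer [5] proved $\mathcal O(\epsilon^{-1})$ for smooth ones. Liao and Zheng [1, Theorem 1] connected the two cases through the bound $\mathcal O(\epsilon^{-\frac{3-\nu}{1+\nu}})$, which becomes $\mathcal O(\epsilon^{-\frac2{1+\nu}})$ for $\nu<1$ and $\rho\propto\epsilon$. They left open whether the classical PBM can reach the optimal first-order rate $\mathcal O(\epsilon^{-\frac{2}{1+3\nu}})$.

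These bounds combine the cost of the rule (2)–(3) with the cost of one particular way of refining models. This leads to our question: *how many oracle calls does the descent test itself require?*

### 1.1 Our contributions

Table 1 summarizes the answer. We count every evaluation of $f$, including those used only to build models.

**Table 1.** Exponent $a$ in the number $\epsilon^{-a}$ of oracle calls needed to reach an $\epsilon$-optimal center, for $\nu\in(0,1)$.

| Models | Bound | Fixed $\rho$ | $\rho\propto\epsilon$ | Reference |
|---|---|---|---|---|
| Standard | upper | $\frac{3-\nu}{1+\nu}$ | $\frac2{1+\nu}$ | [1] |
| Full cutting-plane | lower | $\frac{3-\nu}{1+\nu}$ | $\frac2{1+\nu}$ | Theorem 4 |
| Damped cuts | upper | $\frac{3+\nu}{1+3\nu}$ | $\frac2{1+3\nu}$ | Theorem 1 |
| Damped cuts with look-ahead | upper | $\max\{1,\frac3{1+3\nu}\}$ | $\frac2{1+3\nu}$ | Theorem 2 |
| Arbitrary | lower | $\max\{1,\frac3{1+3\nu}\}$ | $\frac2{1+3\nu}$ | Theorem 3; [6] |

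We first replace the null-step cycle by a subroutine, `DampedBundle`, that solves the proximal subproblem at an accelerated rate. Its output is the exact solution of (2) for an explicit model, so the test (3) applies to it. When $h\equiv0$, these models satisfy the model assumption of [1].

We then share the work among descent steps. By looking ahead, we produce all $\mathcal O(\epsilon^{-1})$ descent steps from only $\mathcal O(\epsilon^{-1/2})$ distinct models. These are global minorants of $F$, but they need not contain the cut at the current center, which [1] requires. The resulting complexity is optimal. For $\nu=1/2$, the exponent falls from $5/3$ to $6/5$. For $\nu\ge2/3$, it equals that of the exact proximal point method.

Finally, we show that no sharper analysis of the standard method could give these exponents. The full cutting-plane model attains the rate of [1], and it needs $\Omega(\epsilon^{-\frac2{1+\nu}})$ calls for every $\rho$. The acceleration question of [1] therefore has three answers:

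- The full cutting-plane model does not reach the optimal rate for any $\rho$ when $\nu>0$.
- No choice of models reaches it when $\rho$ is independent of $\epsilon$.
- Damped cuts with $\rho\propto\epsilon$ reach it, up to logarithmic factors when $\nu=1$.

### 1.2 Related work

The closest work is [1]. We use its view of the null steps as a standalone proximal solver and its basic inequality for aggregate cuts. Variants that replace (3) by an absolute tolerance achieve $\mathcal O(\epsilon^{-\frac2{1+\nu}})$ for any $\rho$ [1, Theorem 3]; see also [7].

The optimal rate is known for methods that do not follow (2)–(3) with a constant $\rho$. Examples are the universal fast gradient method [8] and accelerated bundle-level methods [9, 10]. Accelerated PBMs for smooth objectives appear in [11, 12, 13]. Lin and Zhang [14] give a universally accelerated PBM under quadratic growth, in which a gap-reduction test replaces the descent test. Our results determine what is achievable when the classical rule is kept.

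Several of our tools are established ones. Cuts at averaged points are used in accelerated methods [8, 9, 14] and in in-out separation [15]. Averaging of lower models is studied in [16, 17]. The look-ahead direction is related to $\epsilon$-subgradient descent [18]. The lower bounds use the resisting oracle of Nemirovski and Yudin [6] and local smoothing in the manner of Guzmán and Nemirovski [19]. To our knowledge, the two new fixed-$\rho$ exponents and the PBM lower bounds for $\nu>0$ have not appeared before.

### 1.3 Paper outline

Section 2 fixes the setting. Section 3 analyzes `DampedBundle`, and Section 4 derives the improved complexity bounds. Section 5 proves the lower bounds and compares them with [1]. Section 6 concludes.

## 2 Preliminaries

### 2.1 Descent steps and models

Let $\ell_w(x)=f(w)+\langle f'(w),x-w\rangle$ be the cut at $w$. Integrating (1) gives
$$
\ell_w(x)\le f(x)\le \ell_w(x)+L\|x-w\|^{1+\nu}. \tag{4}
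$$

As in the abstract treatment of [3], we call $y\to z$ a *descent step* if (2) and (3) hold for some proper closed convex $\hat F\le F$. A *classical PBM* is a deterministic first-order algorithm that designates some of its query points as centers $y_0,y_1,\dots$, where each $y_k\to y_{k+1}$ is a descent step with the same $\rho$ and $\beta$.

The *standard* PBM [1, Algorithm 1 and Assumption 1] uses $\hat F=\hat f+h$ and queries each candidate. The convex function $\hat f\le f$ must majorize the newest cut and, after a null step, the aggregate cut. The *full cutting-plane model* takes $\hat f$ to be the maximum of all past cuts.

For an affine function $A\le F$ with slope $a$, define its error and predicted decrease by
$$
E_A(x)=F(x)-A(x),\qquad v_A(x)=E_A(x)+\|a\|^2/\rho .
$$
With $\hat F=A$, the candidate is $z=y-a/\rho$, and (3) is equivalent to
$$
E_A(z)\le(1-\beta)\,v_A(y). \tag{5}
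$$
Every descent step has this form: take $A(x)=\hat F(z)+\rho\langle y-z,x-z\rangle$. Since $F(y)-F(z)=v_A(y)-E_A(z)$, every descent step also satisfies
$$
0\le E_A(z)\le\tfrac{1-\beta}{\beta}\big(F(y)-F(z)\big). \tag{6}
$$

### 2.2 Complexity parameters

Write $\Phi(x)=F(x)-F^\star$ and $\Phi_0=\Phi(y_0)$. As in [1], let $D$ bound $\operatorname{dist}(x,X^\star)$ on $\{F\le F(y_0)\}$. For $\epsilon\in(0,\Phi_0)$, let $T$ be the number of oracle calls until a center satisfies $\Phi\le\epsilon$. Set
$$
K=\frac{\rho D^2}{\epsilon},\qquad Q=\frac{LD^{1+\nu}}{\epsilon},\qquad J=K+\log_+\frac{\Phi_0}{\rho D^2}.
$$
In upper bounds we assume $K\ge1$, which can be arranged by enlarging $D$. In formal statements and proofs, constants in $\mathcal O(\cdot)$ depend only on $\nu$.

For $\xi\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\xi<\Phi_0$, *phase $\xi$* consists of the centers with $\Phi\in(\xi,2\xi]$. Put $K_\xi=\max\{1,\rho D^2/\xi\}$. Then
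$$
K_\xi\le K,\qquad \textstyle\sum_\xi K_\xi=\mathcal O(J). \tag{7}
$$

**Lemma 1.** *If $y$ is in phase $\xi$, then $v_A(y)\ge \xi/(2K_\xi)$ for every affine $A\le F$.*

*Proof.* Evaluating $A$ at the solution nearest to $y$ gives $F^\star\ge A(y)-D\|a\|$. Hence
$$
\xi\le E_A(y)+D\|a\|\le E_A(y)+\frac\xi2+\frac{D^2\|a\|^2}{2\xi}\le\frac\xi2+K_\xi v_A(y).\qquad\square
$$

Throughout, we fix $\omega=(1-\beta)/2$ and $\sigma=\omega/8$.

## 3 Convergence of damped bundle iterations

### 3.1 The subroutine `DampedBundle`

Fix $y\in\operatorname{dom}F$ and $\mu\in(0,\rho]$. Define
$$
q(x)=\tfrac\mu2\|x-y\|^2,\qquad P=F+q,\qquad P^\star=\min P,\qquad P_w=\ell_w+h+q .
$$
Call $(u,c)\in\mathbb R^n\times\mathbb R$ a *certificate* if
$$
P_y(u)\le c\qquad\text{and}\qquad c+\tfrac\mu2\|x-u\|^2\le P(x)\quad\forall x .
$$
Both conditions are convex in $(u,c)$, so averages of certificates are certificates. Each certificate defines the affine minorant $A(x)=c+\frac\mu2\|x-u\|^2-q(x)$ of $F$, which satisfies
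$$
u=y-a/\mu,\qquad E_A(u)=P(u)-c,\qquad A(u)\ge\ell_y(u)+h(u). \tag{8}
$$

For a convex model $f_j$ with $\ell_y\le f_j\le f$, let $z_j$ and $m_j$ be the minimizer and minimum of $f_j+h+q$. By strong convexity, $(z_j,m_j)$ is a certificate. Optimality gives $g_j\in\partial f_j(z_j)$ with $\mu(y-z_j)-g_j\in\partial h(z_j)$. The aggregate cut is $\bar f_j(x)=f_j(z_j)+\langle g_j,x-z_j\rangle$.

**Algorithm 1: `DampedBundle`$(y,\mu)$.** Set $f_0=\ell_y$, $(u_0,c_0)=(z_0,m_0)$ and $\theta_0=1$. For $j=0,1,\dots$:

1. Let $A_j$ be the minorant defined by $(u_j,c_j)$, and let $e_j=P(u_j)-c_j$. If $e_j\le\sigma v_{A_j}(y)$, return $(u_j,A_j)$.
2. Set $w_j=(1-\theta_j)u_j+\theta_jz_j$ and $f_{j+1}=\max\{\ell_y,\bar f_j,\ell_{w_j}\}$. Compute $(z_{j+1},m_{j+1})$.
3. Set $(\tilde u,\tilde c)=(1-\theta_j)(u_j,c_j)+\theta_j(z_{j+1},m_{j+1})$.
4. If $P(\tilde u)-\tilde c\le(1-\theta_j/2)e_j+m_{j+1}-m_j$, *accept*: set $(u_{j+1},c_{j+1},\theta_{j+1})=(\tilde u,\tilde c,\theta_j)$. Otherwise *reject*: set $(u_{j+1},c_{j+1},\theta_{j+1})=(u_j,c_j,\theta_j/2)$.

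An iteration uses two oracle calls and one three-cut subproblem. While $\theta_j=1$, the cut is taken at the candidate, as in an ordinary null step. The quantity $v_A$ is always defined with $\rho$, even when $\mu<\rho$.

### 3.2 Basic inequalities

The point $z_j$ also minimizes $\bar f_j+h+q$, with value $m_j$. As in [1, Lemma 2], strong convexity therefore gives
$$
m_{j+1}-m_j\ge\tfrac\mu2\|z_{j+1}-z_j\|^2. \tag{9}
$$
By induction, $(u_j,c_j)$ is a certificate with $c_j\le m_j\le P^\star$. Thus the potential $\Psi_j=e_j+P^\star-m_j$ satisfies $e_j\le\Psi_j\le2e_j$. Define
$$
H(\mu,\tau)=\left(\frac{4L^2}{\mu^{1+\nu}\tau^{1-\nu}}\right)^{\frac1{1+3\nu}},\qquad \gamma=\frac{1-\nu}{1+3\nu}.
$$

**Lemma 2 (Key recursion).** *If iteration $j$ accepts, then $\Psi_{j+1}\le(1-\theta_j/4)\Psi_j$. If it rejects, then $\Psi_{j+1}\le\Psi_j$ and $1/\theta_j<H(\mu,e_j)$.*

*Proof.* Acceptance gives $\Psi_{j+1}\le\Psi_j-\theta_je_j/2$, and $e_j\ge\Psi_j/2$. Rejection leaves $e_j$ unchanged and does not decrease $m_j$.

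For the last claim, write $\theta=\theta_j$ and $d=\|z_{j+1}-z_j\|$, so that $\|\tilde u-w_j\|=\theta d$. We have $P_{w_j}(u_j)\le P(u_j)$ and $P_{w_j}(z_{j+1})\le m_{j+1}$. By (4) and convexity of $P_{w_j}$,
$$
P(\tilde u)-\tilde c\le(1-\theta)e_j+L(\theta d)^{1+\nu}.
$$
Rejection and (9) then imply
$$
L(\theta d)^{1+\nu}>\tfrac12(\theta e_j+\mu d^2)\ge\tfrac12(\theta e_j)^{\frac{1-\nu}2}(\mu d^2)^{\frac{1+\nu}2}.
$$
In particular $d>0$. Cancelling $d^{1+\nu}$ and squaring gives $4L^2\theta^{1+3\nu}>\mu^{1+\nu}e_j^{1-\nu}$. $\square$

### 3.3 Convergence for Hölder-smooth functions

**Proposition 1 (Inner-loop complexity).** *Let $\nu\in[0,1)$. Suppose that $v_A(y)\ge\underline v>0$ for every affine $A\le F$. Then `DampedBundle`$(y,\mu)$ returns within*
$$
\mathcal O\Big(H(\mu,\sigma\underline v)+\log\frac{\rho}{\mu\sigma}\Big)
$$
*oracle calls.*

*Proof.* Let $\Delta=F(y)-P^\star$. Every certificate satisfies
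$$
\Delta\le F(y)-c=E_A(y)+\frac{\|a\|^2}{2\mu}\le\frac\rho\mu v_A(y).
$$
So the subroutine returns once $e_j\le\tau:=\sigma\max\{\underline v,\mu\Delta/\rho\}$. Put $H=H(\mu,\tau)\le H(\mu,\sigma\underline v)$.

*The initial error.* Let $\bar\Delta=\rho\tau/(\mu\sigma)\ge\max\{\Delta,\tau\}$, $R=(\bar\Delta/L)^{1/(1+\nu)}$ and $d=\|z_0-y\|$. By (4), $e_0\le\bar\Delta(d/R)^{1+\nu}$.

Suppose $d>R$. Since $P_y(z_0)\le F(y)-\mu d^2/2$, evaluating $P$ at $y+\frac Rd(z_0-y)$ gives
$$
P^\star\le F(y)-\mu Rd/2+\bar\Delta .
$$
Hence $d/R\le4\bar\Delta/(\mu R^2)$, and so $(d/R)^{1+\nu}\le4H(\mu,\bar\Delta)^{1+3\nu}$. Whether or not $d>R$, we obtain
$$
\frac{\Psi_0}{\tau}\le\frac{2\rho}{\mu\sigma}\max\{1,4H^{1+3\nu}\}. \tag{10}
$$

*Counting iterations.* Before termination, $\Psi_j\ge e_j>\tau$. By Lemma 2, there are at most $1+\log_2(1+H)$ rejections. If $j'<j$ is the most recent rejection, then $e_{j'}\ge\Psi_{j'}/2\ge\Psi_j/2$. Therefore
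$$
1/\theta_j\le\max\{1,\,2H(\mu,\Psi_j/2)\}.
$$
While $\Psi_j\in(2^i\tau,2^{i+1}\tau]$, this gives $1/\theta_j\le1+4\cdot2^{-i\gamma}H$. By Lemma 2, that interval accounts for $\mathcal O(1+2^{-i\gamma}H)$ accepted iterations. By (10), only $\mathcal O(\log\frac\rho{\mu\sigma}+\log(1+H))$ indices $i\ge0$ occur. Summing over them proves the claim, since $\gamma>0$. $\square$

## 4 Improved complexity of the classical PBM

### 4.1 Analysis outline

For fixed $\rho$, there are $\mathcal O(\epsilon^{-1})$ descent steps, each needing a model error of order $\epsilon^2$. By Proposition 1, one such model costs $\mathcal O(\epsilon^{-2\gamma})$ calls. This gives Theorem 1.

The same proposition shows that solving the subproblem with parameter $\rho/M$ multiplies the cost by only $M^p$, where
$$
p=\frac{1+\nu}{1+3\nu}\in[\tfrac12,1].
$$
If the resulting minorant is accurate along the whole segment from $y$ to $u$, it supplies $M$ descent steps. We will show that $M$ can be of order $\epsilon^{-1/2}$ on average, which gives Theorem 2.

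In phase $\xi$, Lemma 1 allows $\underline v=\xi/(2K)$. Write $H_\xi=H(\rho,\sigma\xi/(2K))$. Since $L^2/(\rho^{1+\nu}\epsilon^{1-\nu})=Q^2/K^{1+\nu}$ and $H_\xi=(\epsilon/\xi)^\gamma H_\epsilon$, for $\nu<1$ we have
$$
\sum_\xi H_\xi=\mathcal O\left(\Big(\frac{Q^2}{K^{2\nu}(1-\beta)^{1-\nu}}\Big)^{\frac1{1+3\nu}}\right). \tag{11}
$$

### 4.2 One model for each descent step

**Theorem 1.** *Let $\nu\in[0,1)$, and let $(y_{k+1},A_k)$ be the output of `DampedBundle`$(y_k,\rho)$. Then $y_k\to y_{k+1}$ satisfies (2)–(3) with the model $\max\{\ell_{y_k}+h,A_k\}$, and*
$$
T=\mathcal O\left(J\log\frac2{1-\beta}+\Big(\frac{Q^2K^{1+\nu}}{(1-\beta)^{1-\nu}}\Big)^{\frac1{1+3\nu}}\right).
$$

*Proof.* The model majorizes $A_k$ and, by (8), equals $A_k$ at $y_{k+1}=y_k-a_k/\rho$. So $y_{k+1}$ solves (2). The stopping rule implies (5) and
$$
F(y_k)-F(y_{k+1})\ge(1-\sigma)v_{A_k}(y_k).
$$
In phase $\xi$, this decrease is at least $\xi/(4K_\xi)$ by Lemma 1. Hence at most $8K_\xi$ steps start in that phase. Each costs $\mathcal O(H_\xi+\log(1/\sigma))$ calls by Proposition 1. Now sum over the phases using (7) and (11). $\square$

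The bound is $\mathcal O(\epsilon^{-\frac{3+\nu}{1+3\nu}})$ for fixed $\rho$, and $\mathcal O(\epsilon^{-\frac2{1+3\nu}})$ for $\rho=\epsilon/D^2$. When $h\equiv0$, the centers and models form a run of [1, Algorithm 1] under [1, Assumption 1] in which every step is a descent step.

### 4.3 One model for many descent steps

The look-ahead method repeats the following stage.

**Algorithm 2: a look-ahead stage at center $y$.**

1. For $M=1,2,4,\dots$, let $(u_M,A_M)$ be the output of `DampedBundle`$(y,\rho/M)$. Stop at the first $M$ with $E_{A_M}(y)\ge\omega v_{A_M}(y)$.
2. If $M=1$, set $A=A_1$ and $s=1$.
3. If $M>1$, choose $\pi\in(0,1]$ so that $A=(1-\pi)A_{M/2}+\pi A_M$ satisfies $E_A(y)=\omega v_A(y)$. Set $t=M/(2-\pi)$ and $s=\lfloor t\rfloor$.
4. Take $s$ steps of (2) with the model $A$, ending at $y^+=y-sa/\rho$.

The equation for $\pi$ is a scalar quadratic. It has a root in $(0,1]$ because $E_A(y)-\omega v_A(y)$ is negative at $\pi=0$ and nonnegative at $\pi=1$.

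**Lemma 3 (Progress of a stage).** *A stage starting in any phase terminates, with $M\le2s$, and all its $s$ steps pass the test (3). With $E=E_A(y)$ and $v=v_A(y)$,*
$$
F(y)-F(y^+)\ge\frac{s\|a\|^2}\rho+\frac E8\ge\frac{sv}8. \tag{12}
$$

*Proof.* Write $E_M$ and $v_M$ for the error and predicted decrease of $A_M$ at $y$. By (8) and the stopping rule,
$$
u_M=y-Ma_M/\rho,\qquad F(y)-F(u_M)\ge E_M-\sigma v_M+M\|a_M\|^2/\rho. \tag{13}
$$
If step 1 does not stop at $M$, then $\|a_M\|^2/\rho\ge v_M/2$, so $\Phi(y)\ge Mv_M/4$. Lemma 1 then bounds $M$, which proves termination. If the final $M$ exceeds $1$, then $t\in[M/2,M]$ and $M/2$ is an integer, so $s\ge M/2\ge t/2$.

In both cases,
$$
F(y)-F(y^+)=s\|a\|^2/\rho+E-E_A(y^+).
$$
The first inequality in (12) is thus equivalent to $E_A(y^+)\le7E/8$.

*Case $M=1$.* Here $E_A(y^+)\le\sigma v\le E/8$. This gives (5) and (12).

*Case $M>1$.* Here $E=\omega v$ and $\|a\|^2/\rho\ge v/2$, which gives the second inequality in (12). Let $i$ range over $\{M/2,M\}$, with $\pi_{M/2}=1-\pi$ and $\pi_M=\pi$. The weights $\lambda_i=t\pi_i/i$ sum to one and lie in $[\pi_i/2,2\pi_i]$. Moreover,
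$$
u:=\textstyle\sum_i\lambda_iu_i=y-ta/\rho .
$$
Let $V=(\sum_i\pi_i\|a_i\|^2-\|a\|^2)/\rho\ge0$, so that $\sum_i\pi_iv_i=v+V$. Convexity of $F$ and (13) give
$$
E-E_A(u)=F(y)-F(u)-\frac{t\|a\|^2}\rho\ge\frac E2-2\sigma(v+V)+tV\ge\frac E4 .
$$
By convexity of $E_A$, the points $x_l=y-la/\rho$ with $0\le l\le s$ satisfy $E_A(x_l)\le(1-\frac l{4t})E$. In particular, $E_A(y^+)\le7E/8$. For $1\le l\le s$ we also have
$$
E_A(x_l)\le\omega v\le2\omega\|a\|^2/\rho\le(1-\beta)v_A(x_{l-1}),
$$
which is (5). $\square$

To count the stages, we track a proximal gap on a longer time scale. That scale is used only in the analysis.

**Proposition 2 (Outer-loop complexity).** *Suppose $B$ stages, of lengths $s_1,\dots,s_B$, start in phase $\xi$. Then*
$$
\sum_{i=1}^Bs_i\le32K_\xi,\qquad B\le256\sqrt{K_\xi/\omega}.
$$

*Proof.* These stages are consecutive and decrease $F$ by at most $2\xi$ in total. The first bound follows from (12) and Lemma 1.

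For $R\ge16$, define
$$
F_R(x)=\min_z\Big\{F(z)+\frac{\rho}{2R}\|z-x\|^2\Big\},\qquad W=F-F_R\ge0 .
$$
Consider one stage, and let $b=\nabla F_R(y)$. Strong convexity of the minimized function and the inequality $A\le F$ give, respectively, the first two bounds in
$$
\frac R{2\rho}\|b\|^2\le W(y)\le E+\frac R{2\rho}\|a\|^2\le Rv. \tag{14}
$$
Convexity of $F_R$ gives $F_R(y^+)\ge F_R(y)-s\langle a,b\rangle/\rho$. Together with (12) and (14), this yields
$$
W(y)-W(y^+)\ge\frac E8-\frac s{2\rho}\big(\|b\|^2-\|a\|^2\big)\ge\frac E8-\frac{sE}R .
$$
If $M=1$, the right side is at least $E/16$. If $M>1$, then $sE\le2\omega s\|a\|^2/\rho\le2\omega(F(y)-F(y^+))$. Since $E\ge\omega v$ in both cases,
$$
\frac{\omega v}{16}\le W(y)-W(y^+)+\frac{2\omega}R\big(F(y)-F(y^+)\big). \tag{15}
$$

Now let $v_i$ be the value of $v$ in stage $i$, and let $S_i=v_i+\dots+v_B$. By (12), $S_i\le16\xi$. Summing (15) over stages $i,\dots,B$ and applying (14) gives
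$$
\frac{\omega S_i}{16}\le Rv_i+\frac{4\omega\xi}R .
$$
Choosing $R=256\xi/S_i\ge16$, we obtain $v_i\ge\omega S_i^2/(2^{13}\xi)$. For $i<B$, it follows that
$$
\frac1{S_{i+1}}-\frac1{S_i}\ge\frac{v_i}{S_i^2}\ge\frac{\omega}{2^{13}\xi}.
$$
Since $S_1\le16\xi$, we conclude that $S_i\le2^{13}\xi/(\omega i)$ for all $i$. At $i=\lceil B/2\rceil$, Lemma 1 gives $S_i\ge B\xi/(4K_\xi)$. Comparing the two bounds yields $B^2\le2^{16}K_\xi/\omega$. $\square$

We can now prove the main upper bound.

**Theorem 2 (Overall complexity).** *Let $\nu\in[0,1)$, $\rho>0$ and $\beta\in(0,1)$. The look-ahead method is a classical PBM, and*
$$
T=\mathcal O\left(J\log\frac2{1-\beta}+\Big(\frac{Q^2K}{1-\beta}\Big)^{\frac1{1+3\nu}}\right),
\qquad\text{where}\quad Q^2K=\frac{\rho L^2D^{4+2\nu}}{\epsilon^3}.
$$

*Proof.* The first claim is Lemma 3. Consider a stage of length $s$ starting in phase $\xi$. It calls the subroutine for powers of two $M\le2s$ and evaluates $f$ at $s$ new centers. By Proposition 1, its cost is
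$$
s+\sum_{M}\mathcal O\big(M^pH_\xi+\log(M/\sigma)\big)=\mathcal O\big(s^pH_\xi+s\log(1/\sigma)\big).
$$
Concavity of $s\mapsto s^p$ and Proposition 2 give
$$
\sum_{i=1}^Bs_i^p\le B^{1-p}\Big(\sum_{i=1}^Bs_i\Big)^p=\mathcal O\Big(\big(K^{1+2\nu}\omega^{-\nu}\big)^{\frac1{1+3\nu}}\Big).
$$
Multiplying by $H_\xi$ and summing with (11) gives the second term of the bound. The terms $s\log(1/\sigma)$ sum to the first term by Proposition 2 and (7). $\square$

**Remark 1 (The smooth case).** For $\nu=1$, we have $\gamma=0$ and $H=\sqrt{2L/\mu}$. The proof of Proposition 1 then gives $\mathcal O\big((1+H)\log\frac{\rho(1+H)}{\mu\sigma}\big)$ calls. For fixed $L$, $\rho$ and $\beta$, a stage therefore costs $\mathcal O(s)$, and both methods have complexity $\mathcal O(\epsilon^{-1})$. With $\rho=\epsilon/D^2$, the method of Theorem 1 has complexity $\mathcal O(\epsilon^{-1/2}\log^2(1/\epsilon))$.

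## 5 Lower bounds

In this section, $c$ and $C$ denote positive absolute constants. Given $(\nu,L,D,\rho,\beta,\epsilon)$, an *instance* is a problem with $h\equiv0$ that satisfies (1) and the level-set bound $D$. Its dimension may depend on these parameters.

Rescaling $x$ and $F$ preserves descent steps, $K$ and $Q$. We may therefore normalize
$$
\epsilon=1,\qquad D=3,\qquad\rho=K/9,\qquad L=Q/3^{1+\nu}\ge Q/9 .
$$

### 5.1 Local smoothing

**Lemma 4.** *Let $\eta,\Gamma>0$. Let $p_i$ be finitely many affine functions whose slopes $g_i$ satisfy $\|g_i-g_j\|\le\Gamma$, and let $\bar p=\max_ip_i$. With $\alpha=\eta/\Gamma^2$, define*
$$
f(x)=\max_{\lambda\ge0,\ \sum_i\lambda_i=1}\Big\{\sum_i\lambda_i\Big(p_i(x)+\frac\alpha2\|g_i\|^2\Big)-\frac\alpha2\Big\|\sum_i\lambda_ig_i\Big\|^2\Big\}.
$$
*Then the following hold.*

1. *$\bar p\le f\le\bar p+\eta/2$.*
2. *$f$ is convex and differentiable, and satisfies (1) with constant $\Gamma^{1+\nu}\eta^{-\nu}$.*
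3. *$f(x)$ and $\nabla f(x)$ are determined by the pieces in $I(x)=\{i:p_i(x)>\bar p(x)-\eta\}$. If $I(x)=\{i\}$, the cut at $x$ is $p_i$.*

*Proof.* With $g=\sum_i\lambda_ig_i$, the maximized expression equals $\sum_i\lambda_i(p_i(x)+\frac\alpha2\|g_i-g\|^2)$. This proves item 1.

By minimax, $f$ is the Moreau envelope with parameter $\alpha$ of $\max_i(p_i+\frac\alpha2\|g_i\|^2)$. Its gradient is $\alpha^{-1}$-Lipschitz and equals $g$ at any maximizer $\lambda$. Thus
$$
\|\nabla f(x)-\nabla f(x')\|\le\min\{\Gamma,\|x-x'\|/\alpha\},
$$
which implies item 2.

At a maximizer, every index with $\lambda_i>0$ maximizes $p_i(x)+\frac\alpha2\|g_i-g\|^2$, and hence belongs to $I(x)$. This proves item 3. $\square$

### 5.2 Arbitrary models

By (6), the sum of the model errors along any run is bounded. The next construction makes the centers cross many regions, each containing a separate hard problem. Leaving half of these problems unsolved makes that sum too large.

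**Theorem 3.** *Let $\nu\in[0,1]$, $Q\ge C$ and $\hat K=\beta K/(1-\beta)$. For every classical PBM:*

1. *Some instance requires $T\ge K/6$.*
2. *If $\beta(1-\beta)K\ge C$ and $Q\ge C\hat K^{3\nu/2}$, some instance requires $T\ge c\,(Q^2\hat K)^{\frac1{1+3\nu}}$.*

*Proof.* For item 1, take $y_0=3$ and the Huber function, equal to $t^2/2$ for $|t|\le1$ and $|t|-1/2$ otherwise. It satisfies (1) with constant $2$. Its affine minorants have slopes in $[-1,1]$, so descent steps have length at most $1/\rho$. Reaching $|t|\le3/2$ takes at least $3\rho/2=K/6$ distinct centers.

We prove item 2 in three parts.

*The function.* Set
$$
B=\Big\lfloor\tfrac1{65}\sqrt{\tfrac{\beta\rho}{1-\beta}}\Big\rfloor,\qquad N=\Big\lfloor B^{-1}(2^{-11}LB)^{\frac2{1+3\nu}}\Big\rfloor .
$$
For large $C$, the hypotheses give $1\le B\le\rho/16$, $N\ge B$ and $NB/4\ge c(Q^2\hat K)^{1/(1+3\nu)}$. Let
$$
\delta=\frac1{4B^2},\qquad\eta=\frac\delta{8N},\qquad G^2=\frac{16N}B .
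$$
For $b=1,\dots,B$, define the affine function
$$
l_b(t)=\tfrac12(4-t)^2-\tfrac12(t-b/B)^2 .
$$
Its slope lies in $[-4,-3]$. Also $l_b(0)\le8$, and $l_b(t)\ge4$ for $t\le1$.

In dimension $2NB+1$, let $t$ and $x_{b,i}$ be coordinates along orthonormal directions. Apply Lemma 4 with $\Gamma=2G$ to the zero function and the pieces
$$
p_{b,i}=l_b(t)+Gx_{b,i}-i\eta,\qquad1\le b\le B,\quad1\le i\le N .
$$
The choice of $\Gamma$ is valid because $G\ge4$. The Hölder constant is
$$
(2G)^{1+\nu}\eta^{-\nu}\le2^{11}(NB)^{\frac{1+3\nu}2}/B\le L .
$$
Start at $y_0=0$, where $f\le8$. From any point with $f\le8$, increasing $t$ by $3$ makes every $p_{b,i}\le-1$, and then $f=0$. Hence $F^\star=0$, and $D=3$ is valid.

*The resisting oracle.* The direction of $t$ is fixed, and the other directions are revealed as needed. At a query $x$, compute $I(x)$ with all unrevealed coordinates set to zero.

Within a block $b$, only the first unrevealed piece can belong to $I(x)$, since each later one is lower by at least $\eta$. Moreover, at most two blocks have an unrevealed piece in $I(x)$. Indeed, any two such blocks satisfy $|l_b(t)-l_{b'}(t)|<N\eta$. Among three blocks, two have $b/B$ and $b'/B$ on the same side of $t$, and then $|l_b(t)-l_{b'}(t)|\ge2\delta>N\eta$.

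Reveal the directions of these pieces, choosing them orthogonal to all earlier directions and to all queries so far, including $x$. Then answer the query using item 3 of Lemma 4. After fewer than $NB/4$ queries, choose the remaining directions in the same way. The resulting function is consistent with all answers. More than $B/2$ blocks are *unfinished*, meaning that their last direction was never revealed. For each such block, $x_{b,N}=0$ at every center, so
$$
f(y_k)\ge l_b(t(y_k))-N\eta. \tag{16}
$$

*The sum of the errors.* Suppose that one of these centers has $f\le1$. By (16), it has $t>1$.

Let $A_k$ be the affine model of the step $y_k\to y_{k+1}$, and let $\varepsilon_k=E_{A_k}(y_{k+1})$. Since $A_k\le\bar p+\eta/2$, linear programming duality gives convex weights $\lambda^k$ on the pieces whose combination has the same slope as $A_k$ and is at least $A_k-\eta/2$. Consequently, each step increases $t$ by an amount in $[0,4/\rho]$, and
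$$
x_{b,i}(y_{k+1})=-\frac G\rho\sum_{k'\le k}\lambda^{k'}_{b,i}\le0 .
$$

Fix an unfinished block $b$, and let $U_b=[\frac bB-\frac1{4B},\frac bB]$. At least $s:=\lfloor\rho/(16B)\rfloor\ge\rho/(32B)$ steps end with $t\in U_b$. On $U_b$, the function $l_b$ exceeds zero and every other $l_{b'}$ by at least $\delta$. Put $\Lambda_k=\sum_i\lambda^k_{b,i}$. By (16) and $(N+\frac12)\eta\le\delta/4$, each such step satisfies
$$
\varepsilon_k\ge(1-\Lambda_k)\delta+\frac{G^2}\rho\sum_{i=1}^N\lambda^k_{b,i}\sum_{k'\le k}\lambda^{k'}_{b,i}-\frac\delta4 .
$$
Sum over $s$ of these steps, and let $\Lambda$ be the sum of their $\Lambda_k$. By Cauchy–Schwarz, the middle terms sum to at least
$$
\frac{G^2}{2\rho}\sum_{i=1}^N\Big(\sum_k\lambda^k_{b,i}\Big)^2\ge\frac{G^2\Lambda^2}{2\rho N}\ge\frac{\delta\Lambda^2}s .
$$
These steps therefore contribute at least $\delta(s-\Lambda+\Lambda^2/s-s/4)\ge s\delta/2$. The intervals $U_b$ are disjoint, so
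$$
\sum_k\varepsilon_k\ge\frac{Bs\delta}4\ge\frac\rho{512B^2}>\frac{8(1-\beta)}\beta .
$$
This contradicts (6), because $\Phi_0\le8$. Hence $T\ge NB/4$. $\square$

If $Q<C\hat K^{3\nu/2}$, then $(Q^2\hat K)^{1/(1+3\nu)}\le C^2\hat K$, and for fixed $\beta$ item 1 gives the same order. Also, $\Phi_0\le LD^{1+\nu}$ on every instance, so the logarithmic term in $J$ is bounded independently of $\epsilon$. Combining Theorems 2 and 3 with Remark 1 gives the exact rate.

**Corollary 1.** *Fix $\nu\in[0,1]$, $L$, $D$, $\rho$ and $\beta$. As $\epsilon\downarrow0$, the best worst-case oracle complexity of a classical PBM is*
$$
\Theta\big(\epsilon^{-\max\{1,\frac3{1+3\nu}\}}\big),
$$
*with constants depending on the fixed parameters.*

### 5.3 The full cutting-plane model

The standard method is slower than this, even if it keeps every cut. Define
$$
T_{\rm std}=\left(Q^2\Big(\frac K{1-\beta}\Big)^{1-\nu}\right)^{\frac1{1+\nu}},
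$$
which has order $\epsilon^{-\frac{3-\nu}{1+\nu}}$ for fixed $\rho$.

**Theorem 4.** *Let $\nu\in[0,1]$, and consider the standard PBM with the full cutting-plane model.*

1. *If $K\ge90$ and $Q\ge C(K/(1-\beta))^\nu$, some instance requires $T\ge c\,T_{\rm std}$.*
2. *If $Q\ge C$, then for every $\rho>0$ some instance requires $T\ge c(1-\beta)Q^{\frac2{1+\nu}}$.*

*Proof of item 1.* Define $\eta$ by
$$
(1-\beta)(1/\rho+4\eta)=\tfrac92\eta. \tag{17}
$$
Then $\frac29(1-\beta)\le\eta\rho\le2(1-\beta)$, and $\eta\le1/5$ because $\rho\ge10$. Set
$$
N=\Big\lfloor\frac{(L^2\eta^{\nu-1})^{1/(1+\nu)}}{144\rho}\Big\rfloor,\qquad G^2=16N\eta\rho,\qquad d=N\lfloor\rho\rfloor+1 .
$$
For large $C$, we have $N\ge1/(1-\beta)$, $G\ge1$ and $N\lfloor\rho\rfloor\ge cT_{\rm std}$.

In the variables $(t,x_1,\dots,x_d)$, apply Lemma 4 with $\Gamma=3G$ to the zero function and
$$
p_0=t-Gx_1,\qquad p_1=t+Gx_1,\qquad p_i=t+G(x_i-x_{i-1}/2)\quad(2\le i\le d).
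$$
The Hölder constant is $(144N\rho)^{\frac{1+\nu}2}\eta^{\frac{1-\nu}2}\le L$.

Let $\kappa_i=4$ if $i\equiv1\pmod N$, and $\kappa_i=5$ otherwise. Let $x^{(j)}$ have coordinates $0$ for $i\le j$ and $\kappa_i\eta/G$ for $i>j$. At $(t,x^{(j)})$ with $t\ge0$ and $j<d$, we have $p_{j+1}=t+\kappa_{j+1}\eta$, while all other pieces are at most $t+3\eta$. The oracle therefore returns the cut $p_{j+1}$.

Start at $y_0=(2,x^{(0)})$, where $f=2+4\eta$. On this level set, lowering $t$ by $3$ makes every $p_i\le-\eta$. Hence $F^\star=0$, and $D=3$ is valid.

*The first iteration.* The model is $p_1$. The candidate has $Gx_1=-R$, where $R=G^2/\rho-4\eta\ge12\eta$. There $p_0=t+R$, and all other pieces are at most $t+5\eta+R/2$, so the oracle returns $p_0$. The model error satisfies
$$
2R>R+\tfrac{17}2\eta\ge(1-\beta)(1+G^2)/\rho ,
$$
so this is a null step.

*Later iterations.* Suppose the center is $(t,x^{(kN)})$ with $t=2-k/\rho$ and $k<\lfloor\rho\rfloor$. Suppose the model is $\max\{p_0,\dots,p_j\}$ with $kN<j\le(k+1)N$. We claim that the candidate is $z=(t-1/\rho,x^{(j)})$.

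All pieces of the model are equal at $z$. Define $\lambda_{j+1}=0$ and
$$
\lambda_i=\frac{\lambda_{i+1}}2+\frac\rho G\big(x^{(kN)}-x^{(j)}\big)_i\ge0,\qquad i=j,\dots,1 .
$$
These weights sum to at most $10N\eta\rho/G^2<1$. Add half of the remaining weight to $p_0$ and half to $p_1$. The resulting convex combination of slopes is $(1,\rho(x^{(kN)}-x^{(j)}))$, which is the optimality condition for (2). This proves the claim.

The oracle returns $p_{j+1}$ at $z$. The model error is $\kappa_{j+1}\eta$, and the predicted decrease is $1/\rho+4\eta$. By (17), the test passes exactly when $j=(k+1)N$. By induction, each of the first $\lfloor\rho\rfloor$ descent steps takes at least $N$ calls. All these centers have $f>1$, so $T\ge N\lfloor\rho\rfloor$.

*Proof of item 2.* First let $K\ge90$. If item 1 applies, use $T_{\rm std}\ge Q^{2/(1+\nu)}$. Otherwise $Q^{2/(1+\nu)}\le C^2K/(1-\beta)$, and item 1 of Theorem 3 suffices.

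Now let $K<90$, so that $\rho<10$. In the construction above, delete the variable $t$ and replace the zero piece by the constant $\eta$. Take $\kappa_1=4$, $\kappa_i=5$ for $i\ge2$, and
$$
\eta=25,\qquad d=\big\lfloor(L/25)^{2/(1+\nu)}/64\big\rfloor,\qquad G=8\eta\sqrt d/3 .
$$
The Hölder constant is $25(64d)^{(1+\nu)/2}\le L$, and $f(y_0)=4\eta$.

From any point with $f\le4\eta$, set $x_1$ to zero and lower every other coordinate by $8\eta/G$. This moves the point by at most $3$ and makes every $p_i\le0$. Hence $F^\star=\eta$, and $D=3$ is valid.

Since $G^2\ge16d\eta\rho$, the preceding computation of the candidates still applies. The first candidate has value $R\ge12\eta$, and the next ones are $x^{(1)},\dots,x^{(d-1)}$, each with value $5\eta$. All exceed $f(y_0)$, so all these steps are null. Therefore $T\ge d\ge cQ^{2/(1+\nu)}$. $\square$

### 5.4 Comparison with the state-of-the-art rate

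For $\nu<1$, the leading term of [1, Theorem 1] is $T_{\rm std}/\beta$. Theorem 4 matches it except for the factor $1/\beta$, which we now remove.

**Proposition 3.** *For $\nu\in[0,1)$, every standard PBM satisfies*
$$
T=\mathcal O\left(\Big(1+\frac1{\beta K}\Big)T_{\rm std}+\Big(K+\frac1\beta\log\frac{2\Phi_0}\epsilon\Big)\log\frac2{1-\beta}\right).
$$

*Proof.* For a descent step $y\to z$ and $x^\star\in X^\star$, the inequality $A(x^\star)\le F^\star$ gives the usual inexact proximal estimate
$$
\Phi(z)\le\tfrac\rho2\big(\|y-x^\star\|^2-\|z-x^\star\|^2\big)+E_A(z).
$$
Suppose phase $\xi$ contains $s$ centers, and let $x^\star$ be the solution nearest to the first. Summing over the $s-1$ steps between them and using (6) gives
$$
(s-1)\xi\le\tfrac\rho2D^2+\tfrac{1-\beta}\beta\xi .
$$
Thus $s\le K_\xi/2+1/\beta$.

Let $r=\frac{1-\nu}{1+\nu}$ and $\Delta=F(y)-\min_x\{F(x)+\frac\rho2\|x-y\|^2\}$. In [1, Section 4.2] it is shown that $\Delta\ge\min\{\Phi(y)^2/(2\rho D^2),\Phi(y)/2\}$, and that the cycle at $y$ takes at most
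$$
3+4\log\frac1{1-\beta}+\frac{8L^{2/(1+\nu)}}{(1-\nu)\rho\,((1-\beta)\Delta)^r}
$$
iterations. In phase $\xi$, this is $\mathcal O\big(\log\frac2{1-\beta}+(\epsilon/\xi)^rT_{\rm std}/K\big)$. Multiplying by $K_\xi/2+1/\beta$ and summing over the phases proves the claim. $\square$

For fixed parameters, $\nu<1$ and sufficiently small $\epsilon$, the worst-case complexity of the full cutting-plane PBM is therefore $\Theta(T_{\rm std})$, with constants depending only on $\nu$.

## 6 Conclusion

With a fixed proximal parameter, the classical descent test has optimal oracle exponent $\max\{1,\frac3{1+3\nu}\}$. For every $\nu\in(0,1)$, this is smaller than the exponent $\frac{3-\nu}{1+\nu}$ of [1], which is exact for the full cutting-plane model. The gain comes from damped cuts and from reusing models across descent steps.

Two questions remain open. If every model must contain the cut at the current center, our results place the best exponent between $\max\{1,\frac3{1+3\nu}\}$ and $\frac{3+\nu}{1+3\nu}$ without determining it. Theorem 3 is also proved only for deterministic methods, and the randomized case remains to be settled.
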